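\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Monotonicity in the Retrial Rate and Sharp Bounds for Handover Blocking in Markovian Multiserver Retrial Queues with a Guard Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the retrial rate affects blocking in stable multiserver retrial queues with Poisson arrivals and exponential service times. Suppose first that calls are persistent and retrial times are exponential. For the M/M/$c$/$c$ retrial queue with any $c\ge2$, we prove that the probability that all channels are busy is strictly increasing in the retrial rate, from Cohen's fixed point value to the Erlang C value. Handover blocking is also strictly increasing if there is one guard channel open to redials, or if there are up to $c-2$ guard channels closed to redials. Fresh call blocking need not increase when redials have priority. Under either rule, and with several guard channels, we show that the number of busy channels lies in convex order between its explicit slow and fast retrial limits. For a fixed load and a fixed number of guard channels open to redials, this gives the exact order of the blocking probabilities as $c\to\infty$, uniformly in the retrial rate. Finally we treat nonpersistent calls without guard channels. The loss probability is strictly increasing in the rate of exponential retrials. If a redial is no more persistent than a new call, it is nondecreasing in the retrial speed for every retrial time with a nonincreasing density and a finite mean.
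\end{abstract}

\section{Introduction}
In this paper, we ask whether faster redialing makes blocking worse. In a retrial queue, a call that cannot obtain a channel waits in an orbit and tries again at rate $\mu$. Such queues are basic models of telephone exchanges, call centers and base stations~\cite{Cohen,FT,survey}. In a base station some channels, called guard channels, are reserved for handover calls. The rate $\mu$ is chosen by users or by their devices and is hard to measure. A designer therefore needs to know in which direction it moves the blocking probabilities, and how far.

Tran-Gia and Mandjes~\cite{TGM} study guard channel models in which a redial has the priority of a fresh call. Kajiwara and Phung-Duc~\cite{KP} introduce a model with one guard channel which redials may also use. They obtain expansions of the rate matrices, a tail bound and a numerical algorithm. In their experiments (\cite{KP}, Section~6.3) the blocking probabilities of both types of calls increase with $\mu$. They also notice that the plotted curves become linear as the number $c$ of channels grows, and they leave the analysis for large $c$ open.

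The dependence on $\mu$ is difficult to analyze even without guard channels. The stationary distribution is hypergeometric for $c=2$, but for larger $c$ the known solutions involve contour integrals or continued fractions~\cite{AMZ,survey}. The two extreme cases are understood. As $\mu\to0$ the system becomes an Erlang loss system whose arrival rate solves a fixed point equation of Cohen~\cite{Cohen}, on which the staffing results of~\cite{AJL,JL} are based. As $\mu\to\infty$ it becomes the M/M/$c$ queue~\cite{FT}. The earlier result closest to ours is due to Greenberg and Wolff~\cite{GW}. For Markovian models without guard channels, they show that assuming that retrials see time averages gives an optimistic bound on performance. Liang and Kulkarni~\cite{LK} and Shin~\cite{Shin} compare systems with different retrial rates, and obtain monotonicity of the number of customers in the orbit or in the whole system.

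Comparisons of the latter kind do not extend to the busy channels. With persistent calls the mean number of busy channels does not depend on $\mu$, so two different laws of this number are never stochastically ordered. To the best of our knowledge, monotonicity of the blocking probability has not been proved before for general $c$, even for the M/M/$c$/$c$ retrial queue.

We make three contributions. Arrivals are Poisson and service times are exponential throughout. In the first two, calls are persistent and retrial times are exponential.
First, we prove that the probability that all channels are busy is strictly increasing in $\mu$ (Theorem~\ref{th:main}). The theorem covers every stable load in the M/M/$c$/$c$ retrial queue with $c\ge2$, in the model of~\cite{KP}, and in the model with up to $c-2$ guard channels closed to redials. This confirms the observation of~\cite{KP} for handover calls. For fresh calls we show that the observation does not extend to all parameters (Proposition~\ref{prop:fresh}).
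Second, we show that the slow and fast retrial limits are sharp bounds in convex order, also when several guard channels are open to redials (Theorem~\ref{th:bounds}). The behavior for large $c$ follows (Corollary~\ref{co:large}). When two or more guard channels are open to redials, we obtain these bounds but do not prove monotonicity.
Third, for nonpersistent calls without guard channels, we prove that the loss probability is monotone in the retrial speed (Theorem~\ref{th:loss}). If a redial is no more persistent than a new call, the retrial time may have any nonincreasing density with a finite mean.

Our method is to replace the orbit by a continuous retrial intensity, for which $\mu$ is only a speed parameter. This uses the Poisson representation of Gardiner and Chaturvedi~\cite{GC}, which is an intertwining in the sense of~\cite{RP}. We then compare two systems through a relative value function, as in the Markov reward approach~\cite{vD}. The main new step is to prove that the relative value function of the blocking time is supermodular. We do this by writing its derivative as the fixed point of a contraction that preserves monotonicity.

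Section~2 describes the model and the representation. Section~3 proves the monotonicity theorem, and Section~4 derives the bounds and their consequences. Section~5 treats nonpersistent calls. Section~6 gives two examples and Section~7 lists open questions. Technical proofs are collected in the appendices.

\section{Model and Formulation}

\subsection{Model}
There are $c\ge2$ channels, and service times are exponential with rate $\nu$. Primary calls arrive according to a Poisson process with rate $\lambda$. When $i$ channels are busy, a primary call is accepted with probability $a_i/\lambda$ and otherwise joins the orbit, where
\[
\lambda=a_0\ge a_1\ge\dots\ge a_{c-1}>a_c=0 .
\]
We put $b_i=\lambda-a_i$. Each call in the orbit redials at rate $\mu>0$ until it is accepted. A redial is accepted if and only if $i<k$, where $k$ is fixed and $2\le k\le c$.

The main examples are as follows. Handover and fresh calls arrive with rates $\lambda_1>0$ and $\lambda-\lambda_1$. With $g$ guard channels we have $a_i=\lambda$ for $i<c-g$ and $a_i=\lambda_1$ for $c-g\le i<c$.
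\begin{itemize}
\item In the \emph{standard scheme}, $k=c-g$, so redials are treated as fresh calls.
\item In the \emph{priority scheme}, $k=c$, so redials are treated as handover calls. The model of~\cite{KP} is the case $g=1$.
\end{itemize}
For $g=0$ both schemes are the M/M/$c$/$c$ retrial queue.

Let $C(t)$ be the number of busy channels and $N(t)$ the size of the orbit. Then $X(t)=(C(t),N(t))$ is an irreducible Markov chain with generator
\begin{align*}
QF(i,n)={}&a_i[F(i+1,n)-F(i,n)]+b_i[F(i,n+1)-F(i,n)]\\
&+n\mu\ind{i<k}[F(i+1,n-1)-F(i,n)]+i\nu[F(i-1,n)-F(i,n)].
\end{align*}
Here and below, a term with a zero coefficient is omitted. For $k\le j\le c$ define
\[
w_j=\prod_{l=k}^{j-1}\frac{a_l}{(l+1)\nu},\qquad
\sigma_j=\frac{b_jw_j}{k\nu},\qquad \sigma=\sum_{j=k}^c\sigma_j .
\]
Since $(j+1)\nu w_{j+1}=a_jw_j$, we have
\begin{equation}\label{eq:w}
\sum_{j=k}^c(j\nu-\lambda)w_j=k\nu(1-\sigma).
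\end{equation}

\begin{lem}\label{lem:stable}
$\{X(t)\}$ is positive recurrent if and only if $\sigma<1$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

For $k=c$ this is the known condition $\lambda<c\nu$. We assume $\sigma<1$ throughout Sections~2--4. Let $\pi_{i,n}$ be the stationary distribution and put $\pi_i=\pi_i(\mu)=\sum_n\pi_{i,n}$. In both schemes, the blocking probabilities of handover and fresh calls are $\pi_c$ and $\pi_{c-g}+\dots+\pi_c$, respectively.

\subsection{Piecewise deterministic process}
For $v\ge0$ put
\[
u_i(v)=a_i+v\ind{i<k},\qquad d_i(v)=\lambda-u_i(v).
\]
Let $Y(t)=(C(t),V(t))$ be the piecewise deterministic Markov process~\cite{Davis} on $\{0,\dots,c\}\times[0,\infty)$ with generator
\[
L_\mu F(i,v)=u_i(v)[F(i+1,v)-F(i,v)]+i\nu[F(i-1,v)-F(i,v)]+\mu\,d_i(v)\,\partial_vF(i,v).
\]
The first coordinate, for which we keep the letter $C$, moves up at rate $u_C(V)$ and down at rate $C\nu$. The second solves $V'=\mu d_C(V)$ and plays the role of the total retrial intensity. The parameter $\mu$ only sets the speed of $V$. Since $0\le V(t)\le V(0)+\mu\lambda t$, the process does not explode, and Dynkin's formula holds for every $F$ that is continuously differentiable in $v$. Let $\mathcal F$ be the set of such $F$ with $\partial_vF$ bounded.

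For a function $F(i,n)$ of polynomial growth define
\[
\widehat F(i,v)=\sum_{n\ge0}e^{-v/\mu}\frac{(v/\mu)^n}{n!}F(i,n).
\]
The transform of $F(i,n+1)-F(i,n)$ is $\mu\partial_v\widehat F$, and the transform of $n\mu F(i,n-1)$ is $v\widehat F$. Applying these two rules to each term of $Q$ gives
\begin{equation}\label{eq:inter}
\widehat{QF}=L_\mu\widehat F .
\end{equation}

\begin{lem}\label{lem:rep}
For each $\mu>0$ there is a random pair $(C,V)$ with $\E[V]<\infty$ and $\E[V^2;C<k]<\infty$ such that
\begin{equation}\label{eq:stat}
\E[L_\mu F(C,V)]=0,\qquad F\in\mathcal F .
\end{equation}
Moreover, $\pi_{i,n}=\E[e^{-V/\mu}(V/\mu)^n/n!\,;\,C=i]$. In particular, $\Pr(C=i)=\pi_i$ and $\Pr(C=i,V>0)>0$ for every $i$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

In (\ref{eq:stat}), take first $F(j,v)=\ind{j>i}$ and then an arbitrary $F\in\mathcal F$ depending on $v$ only. We obtain
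\begin{align}
(i+1)\nu\pi_{i+1}&=\E[u_i(V);C=i],\qquad 0\le i<c,\label{eq:cut}\\
\E[d_C(V)\mid V]&=0 .\label{eq:drift}
\end{align}
It follows that
\begin{equation}\label{eq:mean}
\nu\E[C]=\E[u_C(V)]=\lambda,\qquad \E[V;C<k]\le\lambda,\qquad \pi_j=\pi_kw_j\quad(j\ge k).
\end{equation}

\section{Monotonicity in the retrial rate}
In this section, we assume that
\begin{equation}\tag{A}\label{eq:A}
a_i=\lambda,\qquad 0\le i\le k-2 .
\end{equation}
This holds for the standard scheme with $0\le g\le c-2$ and for the priority scheme with $g\le1$. We study $B(\mu)=\pi_k+\dots+\pi_c$. Lemma~\ref{lem:h} introduces a relative value function and Lemma~\ref{lem:K} provides a coupling. Lemma~\ref{lem:fix} derives a fixed point equation for the derivative of the value function, and Lemma~\ref{lem:super} deduces supermodularity. Theorem~\ref{th:main} then follows.

We fix $\mu$ and write $F_i(v)$ for $F(i,v)$. A function is called \emph{increasing} if it is nondecreasing in each of its variables, and \emph{decreasing} if its negative is increasing.

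\begin{lem}\label{lem:h}
There is a function $h$, infinitely differentiable in $v$, with $L_\mu h=B(\mu)-\ind{i\ge k}$, such that
\[
\varphi_i=h_{i+1}-h_i\quad(0\le i<c),\qquad \psi_i=\mu\,\partial_vh_i\quad(0\le i\le c)
\]
take values in $[0,1/\nu]$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Let $A(t)=\int_0^t\ind{C(s)<k}\,ds$ and $\zeta_s=\inf\{t:A(t)>s\}$. Let $T$ be exponential with rate $\mu$ and independent of $Y$. For a bounded Borel function $\Phi$ on $\{0,\dots,k-1\}\times[0,\infty)$ put
\[
(K\Phi)_i(v)=\E_{i,v}[\Phi(Y(\zeta_T))],\qquad 0\le i\le c,
\]
where the subscript of $\E$ is the initial state.

\begin{lem}\label{lem:K}
The times $\zeta_s$ are finite almost surely. If $\Phi$ is increasing, then so is $K\Phi$. If in addition $\Phi_0(v)<\Phi_{k-1}(v)$ for all $v$, then $(K\Phi)_0(v)<(K\Phi)_{k-1}(v)$ for all $v$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:B}.
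\end{proof}

Let $\tau$ be the first time at which $C=k-1$, and put
\[
m=\frac{1-B(\mu)}{k\nu(1-\sigma)}\sum_{j=k}^cw_j>0 .
\]
For a bounded Borel function $\chi$ on $\{0,\dots,c\}\times[0,\infty)$ define $G=G[\chi]$ and $\Phi=\Phi[\chi]$ by
\begin{align}
\Phi_{k-1}(v)&=(1-\sigma)m+\sum_{j=k}^c\sigma_j\chi_j(v),\label{eq:T1}\\
G(v)&=\frac{a_{k-1}+v}{\lambda+v}\,\Phi_{k-1}(v)+\frac{b_{k-1}}{\lambda+v}\,\chi_{k-1}(v),\label{eq:T2}\\
\Phi_i(v)&=\E_{i,v}\big[e^{-\nu\tau}G(ve^{-\mu\tau})\big],\qquad 0\le i\le k-2 .\label{eq:T3}
\end{align}
Finally set $\mathcal T\chi=K\Phi[\chi]$.

\begin{lem}\label{lem:fix}
We have $\varphi_i=\Phi[\psi]_i$ for $i<k$, and $\psi=\mathcal T\psi$.
\end{lem}
\begin{proof}
The equation of Lemma~\ref{lem:h} reads
\begin{equation}\label{eq:Ei}
u_i\varphi_i-i\nu\varphi_{i-1}+d_i\psi_i=B(\mu)-\ind{i\ge k},\qquad 0\le i\le c .
\end{equation}
Multiply (\ref{eq:Ei}) by $w_i$ and sum over $i\ge k$. For these $i$ we have $u_i=a_i$ and $d_i=b_i$, and the terms containing $\varphi$ telescope. Thus
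\[
-k\nu\varphi_{k-1}+\sum_{j=k}^cb_jw_j\psi_j=(B(\mu)-1)\sum_{j=k}^cw_j ,
\]
which is $\varphi_{k-1}=\Phi[\psi]_{k-1}$.

Next let $i\le k-2$. By (\ref{eq:A}), $u_i=\lambda+v$, $d_i=-v$ and $d_{i+1}=b_{i+1}-v$. Subtract equation $i$ of (\ref{eq:Ei}) from equation $i+1$ and use $\psi_{i+1}-\psi_i=\mu\varphi_i'$. This gives
\[
\big(u_{i+1}\varphi_{i+1}+b_{i+1}\psi_{i+1}\big)-(\lambda+v)\varphi_i+i\nu(\varphi_{i-1}-\varphi_i)-\mu v\varphi_i'=\nu\varphi_i .
\]
The first bracket equals $(\lambda+v)\varphi_{i+1}$ if $i<k-2$, and $(\lambda+v)G[\psi]$ if $i=k-2$. Let $F_i=\varphi_i$ for $i\le k-2$ and $F_i=G[\psi]$ otherwise. Then $L_\mu F=\nu F$ for $i\le k-2$, so $e^{-\nu(t\wedge\tau)}F(Y(t\wedge\tau))$ is a bounded martingale. Since $V(t)=ve^{-\mu t}$ up to time $\tau$, letting $t\to\infty$ gives $\varphi_i=\Phi[\psi]_i$.

Finally, differentiating (\ref{eq:Ei}) in $v$ and multiplying by $\mu$ gives
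\[
L_\mu\psi+\mu\ind{i<k}(\varphi-\psi)=0 .
\]
Hence $e^{-\mu A(t)}\psi(Y(t))+\int_0^t\mu e^{-\mu A(s)}\varphi(Y(s))\,dA(s)$ is a bounded martingale. Since $A(t)\to\infty$ by Lemma~\ref{lem:K}, we obtain
\[
\psi_i(v)=\E_{i,v}\int_0^\infty\mu e^{-\mu s}\varphi(Y(\zeta_s))\,ds=(K\varphi)_i(v).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:super}
The function $\psi$ is increasing, and $\psi_0(v)<\psi_{k-1}(v)$ for every $v$.
\end{lem}
\begin{proof}
By (\ref{eq:T1})--(\ref{eq:T3}), the map $\mathcal T$ is Lipschitz in the supremum norm with constant $\sigma+(1-\sigma)b_{k-1}/\lambda$. This is less than one because $a_{k-1}>0$. Hence $\mathcal T^l0\to\psi$ uniformly as $l\to\infty$. Let $\mathcal C$ be the set of increasing functions with values in $[0,m]$. It is closed and contains $0$. We show that $\mathcal T\mathcal C\subset\mathcal C$, which implies $\psi\in\mathcal C$.

Let $\chi\in\mathcal C$. By (\ref{eq:T1}), $\Phi_{k-1}$ is a convex combination of $m,\chi_k,\dots,\chi_c$. Thus it is increasing and $\chi_{k-1}\le\Phi_{k-1}\le m$. By (\ref{eq:T2}), $G$ is a convex combination of the increasing functions $\Phi_{k-1}$ and $\chi_{k-1}$, and the weight of the larger one is nondecreasing in $v$. Thus $G$ is increasing and $0\le G\le\Phi_{k-1}$.

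Start $Y$ from $(i,v)$ with $i\le k-2$. Before time $\tau$, the process $C$ has birth rate $\lambda+ve^{-\mu t}$ and death rate $C\nu$. The usual coupling of birth-and-death processes shows that $\tau$ is stochastically decreasing in $(i,v)$. The function $e^{-\nu t}G(ve^{-\mu t})$ is decreasing in $t$ and increasing in $v$. Therefore (\ref{eq:T3}) is increasing in $(i,v)$, and
\begin{equation}\label{eq:strict}
0\le\Phi_i(v)\le\E_{i,v}[e^{-\nu\tau}]\,\Phi_{k-1}(v)<\Phi_{k-1}(v),\qquad i\le k-2 .
\end{equation}
The last inequality holds because $\Phi_{k-1}\ge(1-\sigma)m>0$. So $\Phi$ is increasing with values in $[0,m]$, and Lemma~\ref{lem:K} gives $\mathcal T\chi\in\mathcal C$.

The strict inequality follows from (\ref{eq:strict}) with $\chi=\psi$ and the last part of Lemma~\ref{lem:K}.
\end{proof}

\begin{theo}\label{th:main}
Assume $\sigma<1$ and \textup{(\ref{eq:A})}. For every $j$ with $k\le j\le c$, the probability $\pi_j(\mu)$ is continuous and strictly increasing in $\mu\in(0,\infty)$. In particular, at every stable load this holds for
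\begin{enumerate}
\item[(i)] the blocking probability of the M/M/$c$/$c$ retrial queue with $c\ge2$;
\item[(ii)] the handover blocking probability in the priority scheme with one guard channel;
\item[(iii)] both blocking probabilities in the standard scheme with $g\le c-2$ guard channels.
\end{enumerate}
\end{theo}
\begin{proof}
Let $h$ belong to the rate $\mu$, and let $(C,V)$ be the pair of Lemma~\ref{lem:rep} for another rate $\mu'$. We have $h\in\mathcal F$ and
\[
L_{\mu'}h=B(\mu)-\ind{i\ge k}+\frac{\mu'-\mu}{\mu}\,d_i\psi_i .
\]
Apply (\ref{eq:stat}) for the rate $\mu'$. By (\ref{eq:drift}) we may subtract from $\psi_C(V)$ any bounded function of $V$. Hence
\begin{equation}\label{eq:compare}
B(\mu')-B(\mu)=\frac{\mu'-\mu}{\mu}\,\E\Big[d_C(V)\big(\psi_C(V)-\psi_{k-1}(V)\big)\Big].
\end{equation}
If $C\ge k$, then $d_C=b_C\ge0$ and $\psi_C\ge\psi_{k-1}$. If $C\le k-2$, then $d_C=-V\le0$ and $\psi_C\le\psi_{k-1}$. So the random variable in (\ref{eq:compare}) is nonnegative. By Lemma~\ref{lem:super} it is positive on the event $\{C=0,V>0\}$, which has positive probability. Thus $B$ is strictly increasing.

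By (\ref{eq:mean}), $\E|d_C(V)|\le2\lambda$, so the expectation in (\ref{eq:compare}) is at most $2\lambda/\nu$. Thus $B$ is continuous. Finally, (\ref{eq:mean}) gives $\pi_j=B\,w_j/\sum_{l=k}^cw_l$, and the $w_l$ do not depend on $\mu$.
\end{proof}

\section{Sharp bounds}
In this section, condition (\ref{eq:A}) is not assumed. We first define two distributions on $\{0,\dots,c\}$, each with mean $\lambda/\nu$. Let $\bar w$ be the distribution on $\{k,\dots,c\}$ proportional to $(w_j)$. By (\ref{eq:w}), its mean exceeds $\lambda/\nu$.

For $x\ge0$, let $\beta(x)$ be the distribution with
\[
\beta_i(x)\propto\prod_{j<i}\frac{u_j(x)}{(j+1)\nu},\qquad 0\le i\le c.
\]
This family has a monotone likelihood ratio, and its mean is continuous and strictly increasing in $x$. At $x=0$ the mean is $\sum_ia_i\beta_i(0)/\nu<\lambda/\nu$, and $\beta(x)\to\bar w$ as $x\to\infty$. So there is a unique $r>0$ for which the mean is $\lambda/\nu$. We put $\pi^0=\beta(r)$. Without guard channels, $r$ solves Cohen's equation $r=(\lambda+r)E_c((\lambda+r)/\nu)$, where $E_c$ is the Erlang B formula.

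Let $\pi^\infty$ be the unique mixture, with mean $\lambda/\nu$, of $\bar w$ and the Poisson$(\lambda/\nu)$ distribution conditioned on $\{0,\dots,k-1\}$. If $k=c$, then $\pi^\infty$ is the law of the number of busy servers in the M/M/$c$ queue, whatever the $a_i$ are. In that case $\pi_c^\infty$ is the Erlang C probability.

For a vector $x=(x_0,\dots,x_c)$ and $0\le i<c$ put
\[
D_i(x)=\sum_{j\le i}\big((j+1)\nu x_{j+1}-\lambda x_j\big).
\]
We write $\pi=\pi(\mu)=(\pi_0,\dots,\pi_c)$ and $r_i=\E[V\mid C=i]$.

\begin{lem}\label{lem:r}
We have $D_i(\pi)\ge0$ and $r_i\le r_{i+1}$ for $0\le i<c$. Furthermore, $D_i(\pi)\le k\nu\lambda/\mu$ for $i\le k-2$.
\end{lem}
\begin{proof}
By (\ref{eq:cut}) and (\ref{eq:drift}), $D_i(\pi)=-\E[d_C(V);C\le i]=\E[d_C(V);C>i]$. Given $V$, both $d_C(V)$ and $\ind{C>i}$ are increasing functions of $C$, so their conditional covariance is nonnegative. The first has conditional mean zero. Hence $D_i(\pi)\ge0$.

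Taking $F(j,v)=v\ind{j>i}$ in (\ref{eq:stat}) gives
\[
(i+1)\nu\pi_{i+1}r_{i+1}=\mu D_i(\pi)+\E[u_i(V)V;C=i].
\]
Since $u_i$ is increasing in $v$, the last term is at least $\E[u_i(V);C=i]\,r_i=(i+1)\nu\pi_{i+1}r_i$. Hence $r_{i+1}\ge r_i$. For $i\le k-2$ the left side is at most $k\nu\lambda$ by (\ref{eq:mean}), which gives the last claim.
\end{proof}

\begin{theo}\label{th:bounds}
Assume $\sigma<1$. For every $\mu>0$ and every convex function $f$ on $\{0,\dots,c\}$,
\[
\sum_if(i)\pi_i^0\le\sum_if(i)\pi_i(\mu)\le\sum_if(i)\pi_i^\infty .
\]
Moreover, $\pi(\mu)\to\pi^0$ as $\mu\to0$ and $\pi(\mu)\to\pi^\infty$ as $\mu\to\infty$. In particular, $\inf_\mu\pi_c(\mu)=\pi_c^0$ and $\sup_\mu\pi_c(\mu)=\pi_c^\infty$.
\end{theo}
\begin{proof}
$\bullet$ \textbf{The lower bound.}
We use the cut criterion of Karlin and Novikoff~\cite{KN}. By (\ref{eq:cut}),
\[
\frac{\pi_{i+1}/\pi_{i+1}^0}{\pi_i/\pi_i^0}=\frac{u_i(r_i)}{u_i(r)} .
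\]
By Lemma~\ref{lem:r}, the sequence $\pi_i/\pi_i^0$ is first nonincreasing and then nondecreasing. So $I=\{i:\pi_i<\pi_i^0\}$ is an interval, possibly empty. Choose an affine function $f_0$ with $f\le f_0$ on $I$ and $f\ge f_0$ outside $I$. Since $\pi$ and $\pi^0$ have the same mean,
\[
\sum_if(i)(\pi_i-\pi_i^0)=\sum_i(f(i)-f_0(i))(\pi_i-\pi_i^0)\ge0 .
\]

$\bullet$ \textbf{The upper bound.}
Let $\delta=\pi^\infty-\pi$. It has zero mass and zero first moment, so
\[
\Gamma_l:=\sum_j(l-j)^+\delta_j=\sum_j(j-l)^+\delta_j .
\]
It suffices to prove $\Gamma_l\ge0$ for $0\le l\le c$. We have $\Gamma_0=0$. For $l\ge k-1$ we have $\Gamma_l=\delta_k\sum_{j\ge k}(j-l)^+w_j\ge\min(0,\Gamma_{k-1})$. So a negative minimum of $\Gamma$ would be attained at some $l$ with $1\le l\le k-1$. For these $l$ we have $D_{l-1}(\pi^\infty)=0$. Using $\Gamma_{l+1}-\Gamma_l=\sum_{j\le l}\delta_j$ and Lemma~\ref{lem:r}, we obtain
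\[
l\nu(\Gamma_{l+1}-\Gamma_l)+\lambda(\Gamma_{l-1}-\Gamma_l)-\nu\Gamma_l=D_{l-1}(\delta)\le0 .
\]
At a negative minimum the left side is positive, a contradiction.

$\bullet$ \textbf{The case $\mu\to\infty$.}
By Lemma~\ref{lem:r}, a limit point $x$ of $\pi(\mu)$ satisfies $(i+1)\nu x_{i+1}=\lambda x_i$ for $i\le k-2$. By (\ref{eq:mean}), it is proportional to $\bar w$ on $\{k,\dots,c\}$ and has mean $\lambda/\nu$. Hence $x=\pi^\infty$.

$\bullet$ \textbf{The case $\mu\to0$.}
Pass to a subsequence along which $\pi(\mu)\to x$ and the law of $(C,V)$ converges vaguely to a measure $\Pi$ of total mass $s\le1$. Take $F(j,v)=\gamma(v)\ind{j>i}$ in (\ref{eq:stat}), with $\gamma$ smooth and of compact support in $[0,\infty)$. In the limit we get $u_i(v)\Pi(i,dv)=(i+1)\nu\Pi(i+1,dv)$. So under $\Pi$ the conditional law of $C$ given $V=v$ is $\beta(v)$.

Passing to the limit in $\E[d_C(V)\gamma(V)]=0$ now gives $\lambda-\nu\sum_ii\beta_i(v)=0$ for $\Pi$-almost every $v$. Hence $\Pi$ is concentrated on $v=r$, and its first marginal is $s\pi^0$. Since $\E[V;C<k]\le\lambda$, no mass escapes to infinity on $\{C<k\}$. Together with (\ref{eq:mean}) this gives $x=s\pi^0+(1-s)\bar w$. The mean of $x$ is $\lambda/\nu$, so $s=1$.

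The last assertion follows because $\ind{i=c}$ is convex.
\end{proof}

\begin{remark}
Under (\ref{eq:A}), Theorems~\ref{th:main} and~\ref{th:bounds} show that $\pi_c(\mu)$ is an increasing bijection from $(0,\infty)$ onto $(\pi_c^0,\pi_c^\infty)$. A blocking target in this interval is therefore met exactly when $\mu$ does not exceed a unique critical value. Without guard channels the two limits are known~\cite{Cohen,FT}, and the lower bound is of the type found in~\cite{GW}.
\end{remark}

\begin{coro}\label{co:large}
Consider the priority scheme with $\lambda=\rho c\nu$ and $\lambda_1=\eta\lambda$, where $g\ge0$, $\nu>0$, $\rho\in(0,1)$ and $\eta\in(0,1]$ are fixed. Let $P_c=e^{-\rho c}(\rho c)^c/c!$. As $c\to\infty$,
\[
\inf_\mu\pi_c(\mu)\sim\eta^gP_c,\qquad \sup_\mu\pi_c(\mu)\sim\frac{P_c}{1-\rho}.
\]
Uniformly in $\mu\in(0,\infty)$, the logarithms of the handover and fresh call blocking probabilities are both equal to $-c(\rho-1-\log\rho)-\frac12\log c+O(1)$.
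\end{coro}
\begin{proof}
The Poisson$(\rho c)$ probability of $\{0,\dots,c-g-1\}$ tends to one. The formulae for the M/M/$c$ queue therefore give $\pi_c^\infty\sim P_c/(1-\rho)$ and $\pi_j^\infty=O(P_c)$ for $j\ge c-g$. Apply Theorem~\ref{th:bounds} to $f(i)=(i-c+g+1)^+$. It shows that $\{c-g,\dots,c\}$ has probability $O(P_c)$ under $\pi^0$, and under $\pi(\mu)$ uniformly in $\mu$.

The definition of $r$ gives $r(1-\pi_c^0)=\sum_ib_i\pi_i^0=O(cP_c)$, so $r\to0$. Since $a_i\ge\eta\rho c\nu$ for $i<c$, we have $\prod_{i<c}(1+r/a_i)\to1$. Hence $\pi_c^0\sim\beta_c(0)\sim\eta^gP_c$. Both blocking probabilities thus lie between two constant multiples of $P_c$, and Stirling's formula completes the proof.
\end{proof}

\begin{prop}\label{prop:fresh}
In the priority scheme with $g=1$, let $B_{\rm f}(\mu)=\pi_{c-1}+\pi_c$ be the blocking probability of fresh calls. If $c=2$, then $B_{\rm f}$ is strictly decreasing. For any fixed $c\ge2$, $\nu$ and $\lambda_1/\lambda$, we have $B_{\rm f}(0+)>B_{\rm f}(\infty)$ whenever $\rho=\lambda/(c\nu)<1$ is close enough to one.
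\end{prop}
\begin{proof}
For $c=2$, (\ref{eq:mean}) gives $B_{\rm f}=\lambda/\nu-\pi_2$, and Theorem~\ref{th:main} applies.

Now let $\rho\uparrow1$. Under both $\pi^0$ and $\pi^\infty$ the mean of $c-C$ is $c(1-\rho)$, so $1-\rho\le\Pr(C<c)\le c(1-\rho)$. Under $\pi^\infty$, the law of $C$ given $C<c$ tends to a Poisson$(c)$ law conditioned on $\{0,\dots,c-1\}$. Thus $1-B_{\rm f}(\infty)$ is at least a positive constant times $1-\rho$. Under $\pi^0$, the convergence $\pi_c^0\to1$ forces $r\to\infty$. The law of $C$ given $C<c$ then concentrates at $c-1$, and $1-B_{\rm f}(0+)=o(1-\rho)$.
\end{proof}

\section{Nonpersistent calls and general retrial times}
In this section, there are $c\ge1$ channels and no guard channel, and $\lambda,\nu>0$ are arbitrary. A blocked primary call joins the orbit with probability $p\in(0,1]$. A blocked redial returns to the orbit with probability $q\in[0,1)$. Otherwise the call is lost. The retrial intervals are independent copies of $R/\mu$, where $R$ is a positive random variable with a finite mean. Let $P_{\rm loss}(\mu)$ be the long-run fraction of calls that are never served.

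\begin{theo}\label{th:loss}
\begin{enumerate}
\item[(i)] If $q\le p$ and $R$ has a nonincreasing density on $(0,\infty)$, then $P_{\rm loss}(\mu)$ is nondecreasing in $\mu$.
\item[(ii)] If $R$ is exponential, then $P_{\rm loss}(\mu)$ is strictly increasing in $\mu$, for all $p\in(0,1]$ and $q\in[0,1)$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{remark}
Part (i) covers a backoff that is uniform on a window $[0,1/\mu]$. Shortening the window never increases the carried traffic. It also covers hyperexponential retrial times. Whereas~\cite{GW} compares a retrial queue with an approximation, Theorem~\ref{th:loss} compares any two retrial speeds.
\end{remark}

\section{Numerical examples}
We illustrate the results for the model of~\cite{KP}, with $\eta=\lambda_1/\lambda=1/25$ as in that paper.

Let $c=2$ and $\lambda=\nu=1$. The equation for $r$ is $(1+r)(\eta+r)=2$, and $\pi_2^0=1/(3+r)$. Thus $r\approx0.9735$. As $\mu$ runs from $0$ to $\infty$, handover blocking increases strictly from about $0.2517$ to $1/3$. Fresh call blocking decreases strictly from about $0.7483$ to $2/3$.

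For large $c$ the effect is much stronger. By Corollary~\ref{co:large}, the ratio between the two extreme values of handover blocking tends to $1/(\eta(1-\rho))$, which is about $83$ for $\rho=0.7$. The factor $1/\eta=25$ is the benefit of the guard channel under slow retrials. It disappears entirely as $\mu\to\infty$, because $\pi^\infty$ does not depend on the guard channel.

\section{Concluding Remarks}
In this paper, we have proved that faster retrials strictly increase blocking in the M/M/$c$/$c$ retrial queue with $c\ge2$, and handover blocking in the guard channel models that satisfy (\ref{eq:A}). We have also obtained sharp bounds without (\ref{eq:A}), and a monotonicity theorem for the loss probability of nonpersistent calls.

Two questions remain open. The first is whether $\pi_c(\mu)$ is monotone in the priority scheme with $g\ge2$, where our proof of Lemma~\ref{lem:super} does not apply. The second is whether the whole distribution $\pi(\mu)$ increases with $\mu$ in convex order.

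\appendix

\section{Proof of Lemmas 2.1 and 2.2}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The chain does not explode, because $C+N$ increases only at primary arrivals.

Suppose that the chain is positive recurrent. Balancing the flow between consecutive values of $C$ gives $\pi_j=\pi_kw_j$ for $j\ge k$. Balancing it between consecutive values of $C+N$ and summing gives $\nu\E[C]=\lambda$. Since $\E[C\mid C\ge k]>\E[C]$, (\ref{eq:w}) gives $\sigma<1$.

Conversely, let $\sigma<1$. We adapt the linear test function used in~\cite{FT,KP}. For $\varepsilon>0$ define $y_c,y_{c-1},\dots,y_k>0$ successively by
\[
j\nu y_j=b_j+\varepsilon+a_jy_{j+1}.
\]
Multiplying by $w_j$ and summing gives $y_k=\sigma+\varepsilon\sum_jw_j/(k\nu)$. Fix $\varepsilon$ so small that $\theta:=y_k<1$. Put $y_j=\theta$ for $j<k$, and let $W(i,n)=n+\sum_{j=1}^iy_j$. Then
\begin{equation}\label{eq:lyap}
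QW(i,n)=-\varepsilon\quad(i\ge k),\qquad QW(i,n)\le\lambda-(1-\theta)n\mu\quad(i<k).
\end{equation}
So $QW\le-\varepsilon$ outside a finite set, and Foster's criterion gives positive recurrence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
We have $\widehat W(i,v)=v/\mu+\sum_{j=1}^iy_j$. By (\ref{eq:inter}), $L_\mu\widehat W$ satisfies (\ref{eq:lyap}) with $v$ in place of $n\mu$. Put $\omega(i,v)=v+v^2\ind{i<k}$. For suitable constants $K_1,K_2>0$,
\[
L_\mu(\widehat W^2)=2\widehat WL_\mu\widehat W+u_i(v)y_{i+1}^2+i\nu y_i^2\le K_1-K_2\,\omega .
\]
Start $Y$ from $(0,0)$. By Dynkin's formula, the integral of $\omega$ under $t^{-1}\int_0^t\Pr(Y(s)\in\cdot\,)\,ds$ is at most $K_1/K_2$. These measures are therefore tight. Let $(C,V)$ have the law of a limit point as $t\to\infty$. Then $\E[\omega(C,V)]<\infty$.

If $F\in\mathcal F$ has compact support, then $L_\mu F$ is bounded and continuous, and Dynkin's formula gives (\ref{eq:stat}). For general $F\in\mathcal F$, apply this to $F(i,v)\gamma(v/l)$, where $\gamma$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. The images of these functions under $L_\mu$ are bounded by a constant times $1+\omega$, uniformly in $l\ge1$. Dominated convergence gives (\ref{eq:stat}).

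Let $F$ be the indicator of a state of $X$. Then $\widehat F\in\mathcal F$, and (\ref{eq:inter}) gives $\E[\widehat{QF}(C,V)]=0$. This says that the probability distribution $\E[e^{-V/\mu}(V/\mu)^n/n!\,;\,C=i]$ solves the balance equations of $X$. Hence it equals $\pi_{i,n}$. The last assertion follows from $\pi_{i,1}>0$.
\end{proof}

\section{Proof of Lemmas 3.1 and 3.2}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $f(i,n)=\ind{i\ge k}$, and let $P_t$ be the semigroup of $X$. Couple two copies of $X$, the larger of which has one extra call, either in service or in the orbit. Use the same primary arrivals, and the same service and retrial clocks for the common calls. Give each primary call a uniform mark in $[0,\lambda]$, and accept it when the mark is less than $a_i$.

While the extra call is in the orbit, both copies make the same decisions, and a successful redial of the extra call moves it into service. While it is in service, an attempt may be accepted in the smaller copy and refused in the larger one. The copies then differ by one call in the orbit. When the extra call completes service, the copies merge.

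The copies merge at rate $\nu$ whenever the extra call is in service. So the expected total time for which it is in service is at most $1/\nu$. The values of $f$ differ only during that time. Hence, if $x'$ has one more call than $x$, then $P_tf(x')-P_tf(x)$ is nonnegative and its integral over $t$ is at most $1/\nu$. Thus
\[
\bar h(x)=\int_0^\infty\big(P_tf(x)-P_tf(0,0)\big)\,dt
\]
is well defined, and its increments in both coordinates lie in $[0,1/\nu]$. Each row of $Q$ has finitely many nonzero entries, so the backward equation gives $Q\bar h=\lim_{t\to\infty}(P_tf-f)=B(\mu)-f$.

Let $h$ be the transform of $\bar h$. It is entire in $v$, and it satisfies the required equation by (\ref{eq:inter}). The functions $\varphi$ and $\psi$ are the transforms of the two increments of $\bar h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
By (\ref{eq:lyap}), $\widehat W(Y(t))+\varepsilon(t-A(t))-\lambda A(t)$ is a supermartingale. Stopping it at $\zeta_s\wedge t$ gives $\varepsilon\E_{i,v}[\zeta_s\wedge t]\le\widehat W(i,v)+(\lambda+\varepsilon)s$. Hence $\zeta_s<\infty$ almost surely.

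While $C\ge k$, the rates of $C$ do not depend on $V$, and $V$ grows with speed $\mu b_C$. For $j\ge k-1$, let $Z_j$ be the integral of $b_{C(t)}$ up to time $\tau$ when $C(0)=j$. Its law does not depend on $V(0)$. It is stochastically increasing in $j$, because a path from $j+1$ to $k-1$ passes through $j$. By the strong Markov property,
\begin{equation}\label{eq:top}
(K\Phi)_j(v)=\E\big[(K\Phi)_{k-1}(v+\mu Z_j)\big],\qquad j\ge k-1 .
\end{equation}

The censored process $Y(\zeta_s)$ lives on $\{0,\dots,k-1\}\times[0,\infty)$. It moves like $Y$, except that an upward move from $(k-1,v)$ leads to $(k-1,v+\mu Z)$, where $Z$ is a fresh copy of $Z_k$. We couple two censored processes in states $(i,v)\le(i',v')$ as follows.
\begin{itemize}
\item If $i<i'$, they jump independently.
\item If $i=i'$, they make downward moves together. They make upward moves together, with the same $Z$, at rate $u_i(v)$. The upper one makes an upward move alone at rate $v'-v$.
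\end{itemize}
The jumps preserve the order, because the lower process can make a $Z$-jump only if $i=i'=k-1$. The flows $\dot v=\mu(b_i-v)$ preserve it because $b_i\le b_{i'}$. Evaluating $\Phi$ at time $T$ shows that $K\Phi$ is increasing on $\{i<k\}$. By (\ref{eq:top}) it is increasing everywhere.

Finally, start the coupling from $(0,v)$ and $(k-1,v)$. With positive probability neither process jumps before time $T$. Under the additional hypothesis, the two values of $\Phi$ are then strictly ordered.
\end{proof}

\section{Proof of Theorem 5.1}\label{app:C}

Assign to each call in advance its service time, the number of redials it is willing to make, and that many retrial intervals. Let $S$ be the sum of these times. Then $\E[S]<\infty$, and the call leaves within time $S$ of its arrival. So the system is empty whenever the M/G/$\infty$ queue with holding times $S$ is empty, and the busy cycles of that queue are regeneration cycles with a finite mean. If $U$ calls arrive in a cycle and $\Lambda$ of them are lost, then
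\begin{equation}\label{eq:regen}
P_{\rm loss}=\E[\Lambda]/\E[U],\qquad \E[U]=e^{\lambda\E[S]} .
\end{equation}

\medskip
\noindent$\bullet$ \textbf{Phase-type retrial times.}
Suppose that $R$ is a sum of $J$ independent unit exponentials, where $\Pr(J=j)=\alpha_j$ for $1\le j\le M$ and $\alpha_1\ge\dots\ge\alpha_M>0$. The exponential case is $M=1$. Let $n_j$ be the number of calls in the orbit with $j$ phases to go. Then $(i,n_1,\dots,n_M)$ is an irreducible positive recurrent Markov chain. Put $\Theta(\mu)=\nu\E[C]=\lambda(1-P_{\rm loss}(\mu))$.

Define the transform by taking the $n_j$ to be independent Poisson variables with means $v_j/\mu$. The two rules used for (\ref{eq:inter}) turn the generator into
\begin{align*}
L_\mu F&=(\lambda+v_1)\ind{i<c}(F_{i+1}-F_i)+i\nu(F_{i-1}-F_i)+\mu\,d_i(v)\cdot\nabla F_i,\\
d_i(v)_j&=v_{j+1}-v_j+\ind{i=c}\,\alpha_j(p\lambda+qv_1),\qquad v_{M+1}=0 .
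\end{align*}
Let $Y=(C,V)$ now denote the corresponding process. The fields $d_i$ are affine with nonnegative off-diagonal coefficients, and $d_c\ge d_i$ for $v\ge0$. Couple two ordered copies by joint jumps when their first coordinates agree, with the upper copy alone making the excess upward jumps, and by independent jumps otherwise. This preserves the coordinatewise order, so $Y$ is stochastically monotone.

Put $\bar v=p\lambda/(1-q)$. The compact set
\[
\mathcal D=\{v:\ v_1\ge\dots\ge v_M\ge0,\ \ v_j\le\bar v\Pr(J\ge j)\ \text{for all }j\}
\]
is invariant under all the flows. Indeed, $(\bar v\Pr(J\ge j))_j$ is a rest point of $d_c$. Also, the differences $x_j=v_j-v_{j+1}$ satisfy
\[
\dot x_j=\mu(x_{j+1}-x_j)+\mu\ind{i=c}(\alpha_j-\alpha_{j+1})\Big(p\lambda+q\sum_lx_l\Big),
\]
with $x_{M+1}=\alpha_{M+1}=0$, and so they stay nonnegative. We work on $\mathcal D$ from now on. There $d_i\le0$ coordinatewise for $i<c$.

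As in Appendix~\ref{app:A}, a limit point of the occupation measures gives a pair $(C,V)$ which satisfies (\ref{eq:stat}) for all smooth $F$, and in which $C$ has the stationary law. The coupling in the proof of Lemma~\ref{lem:h} also applies, the only new feature being that the copies may merge through the loss of a call. With $f=i\nu$ it gives a smooth $h$ such that
\begin{equation}\label{eq:poisson2}
L_\mu h=\Theta(\mu)-i\nu ,
\end{equation}
and such that $\varphi_i=h_{i+1}-h_i$ and $\psi^j=\mu\,\partial h/\partial v_j$ take values in $[0,1]$. Let $(C,V)$ belong to a rate $\mu'>\mu$. The argument for (\ref{eq:compare}) gives, for every smooth function $H$ of $v$ alone,
\begin{equation}\label{eq:compare2}
\Theta(\mu')-\Theta(\mu)=(\mu'-\mu)\,\E\big[d_C(V)\cdot\nabla(h_C-H)(V)\big].
\end{equation}

Put $\Psi=\sum_j\alpha_j\psi_c^j$ and
\begin{equation}\label{eq:N1}
G(v)=\frac{p\lambda+qv_1}{\lambda+v_1}\,\Psi(v),\qquad \psi_i^0=\varphi_i\ \ (i<c),\qquad \psi_c^0=q\Psi .
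\end{equation}
Let $F_i=1-\varphi_i$ for $i<c$ and $F_c=1-G$. Subtracting consecutive equations of (\ref{eq:poisson2}) gives $L_\mu F=\nu F$ for $i<c$. Differentiating (\ref{eq:poisson2}) in $v_j$ gives
\begin{equation}\label{eq:diff}
L_\mu\psi^j+\mu(\psi^{j-1}-\psi^j)=0,\qquad 1\le j\le M .
\end{equation}
Thus $\psi^j=\E[\psi^{j-1}(Y(T))]$, with $T$ exponential of rate $\mu$. Let $\tau_l$ be the first time at which $C=l$. With $R$ independent of $Y$, we obtain
\begin{equation}\label{eq:N2}
1-\varphi_i(v)=\E_{i,v}\big[e^{-\nu\tau_c}\big(1-G(V(\tau_c))\big)\big],\qquad
\Psi(v)=\E_{c,v}\big[\psi^0(Y(R/\mu))\big].
\end{equation}

\medskip
\noindent$\bullet$ \textbf{Part (i) for phase-type retrial times.}
Equations (\ref{eq:N1}) and (\ref{eq:N2}) show that $\Psi$ is a fixed point of the composite map $\Psi\mapsto G\mapsto\varphi\mapsto\psi^0\mapsto\Psi$. Upward jumps have rate at most $\lambda+\bar v$. So this map is a contraction in the supremum norm on $\mathcal D$, with constant $\max\{q,(\lambda+\bar v)/(\lambda+\bar v+\nu)\}$.

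The map preserves the set of decreasing functions with values in $[0,1]$. To see this, start from such a function $\Psi$. Since $q\le p$, the function $G$ is decreasing and $q\Psi\le G\le1$. Before $\tau_c$, the path $V(t)$ is deterministic, increasing in $v$ and decreasing in $t$. Also, $\tau_c$ is stochastically decreasing in $(i,v)$. Hence $1-\varphi$ is increasing and $0\le1-\varphi_i\le1-G$. Thus $\varphi_{c-1}\ge q\Psi$, so $\psi^0$ is decreasing with values in $[0,1]$. The monotonicity of $Y$ gives the claim.

Iterating from $0$ shows that the true $\Psi$, and hence the true $\varphi$, are decreasing. For $i<c$ the flow of $d_i$ is decreasing in time and stays in $\mathcal D$, so $d_i\cdot\nabla\varphi_l\ge0$ for every $l$. Take $H=h_c$ in (\ref{eq:compare2}). The integrand is zero for $C=c$, and equals $-\sum_{l=i}^{c-1}d_i\cdot\nabla\varphi_l\le0$ for $C=i<c$. Hence $\Theta(\mu')\le\Theta(\mu)$.

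\medskip
\noindent$\bullet$ \textbf{Part (i) in general.}
Let $J_l$ have the law of $\lceil lR\rceil$ given $R\le l$. It has finite support and nonincreasing probabilities. Let $R_l$ be $1/l$ times a sum of $J_l$ unit exponentials. The preceding step, with $l\mu$ in place of $\mu$, applies to $R_l$. Moreover, $R_l\to R$ in distribution and $\E[R_l]\to\E[R]$. It remains to show that the loss probability converges for each fixed $\mu$.

Use the same arrivals, service times and numbers of permitted redials for all $l$. Couple the retrial intervals by quantiles, so that they converge almost surely. In the limit system, almost surely no potential attempt or departure epoch of one call coincides with such an epoch of another call. The first cycle involves finitely many calls. Hence $(\Lambda_l,U_l)=(\Lambda,U)$ for all large $l$, almost surely. By (\ref{eq:regen}), $\E[U_l]\to\E[U]$, so the $U_l$ are uniformly integrable. Since $\Lambda_l\le U_l$, we get $\E[\Lambda_l]\to\E[\Lambda]$, as required.

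\medskip
\noindent$\bullet$ \textbf{Part (ii).}
Now $M=1$ and $\mathcal D=[0,\bar v]$. We have $d_i(v)=-v$ for $i<c$ and $d_c(v)=(1-q)(\bar v-v)\ge0$. Write $\psi=\psi^1$ and $\kappa=1-\Theta(\mu)/(c\nu)\in(0,1)$, and define $\zeta_s$ as in Section~3 with $k=c$. We use in turn (\ref{eq:poisson2}) at $i=c$, the equation $L_\mu F=\nu F$ up to time $\tau_{c-1}$, and (\ref{eq:diff}). As in the proof of Lemma~\ref{lem:fix}, they give
\begin{align*}
\varphi_{c-1}(v)&=\kappa+\frac{d_c(v)}{c\nu}\,\psi_c(v),\\
1-\varphi_i(v)&=\E_{i,v}\big[e^{-\nu\tau_{c-1}}\big(1-\varphi_{c-1}(ve^{-\mu\tau_{c-1}})\big)\big],\qquad i\le c-2,\\
\psi_i(v)&=(K_q\varphi)_i(v):=\E_{i,v}\big[e^{-\mu(1-q)(\zeta_T-T)}\varphi(Y(\zeta_T))\big].
\end{align*}
Thus $\psi$ is a fixed point of a map $\mathcal S\chi=\mathcal S0+\mathcal S_0\chi$, where $\mathcal S_0$ is linear and positive. The function $\varphi$ produced from $\chi=0$ is at least $\kappa$, and the true $\varphi$ is at most one. Hence $\mathcal S0\ge\kappa K_q1\ge\kappa\psi$. It follows that $\psi>0$ and $\mathcal S_0\psi\le(1-\kappa)\psi$. Therefore
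\[
0\le\psi-\mathcal S^l0=\mathcal S_0^l\psi\le(1-\kappa)^l .
\]

The operator $K_q$ preserves nonnegative decreasing functions. To see this, use the coupling of Lemma~\ref{lem:K}. A visit to $c$ of length $s$ now maps $v$ to $\bar v-(\bar v-v)e^{-\mu(1-q)s}$, which is increasing in $v$ and at least $v$. So the order is preserved. The upper process makes every visit that the lower one makes, with the same length, so its discount factor is no larger. A start in $(c,v)$ amounts to a start in $(c-1,v)$ with one additional visit.

Suppose that $\chi$ is decreasing and $0\le\chi\le\psi$. Then $\kappa+d_c\chi_c/(c\nu)$ is decreasing and lies in $[0,1]$, because it is at most the true $\varphi_{c-1}$. By the hitting time argument of Lemma~\ref{lem:super}, applied to $1-\varphi$, the function $\varphi$ produced from $\chi$ is decreasing and nonnegative. Hence $\mathcal S\chi$ is decreasing and $0\le\mathcal S\chi\le\psi$. By induction all $\mathcal S^l0$ are decreasing, and so is $\psi$. Conditioning on the length of the first visit to $c$ gives
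\[
\psi_c(v)\le\frac{c\nu}{c\nu+\mu(1-q)}\,\psi_{c-1}(v)<\psi_{c-1}(v).
\]
Take $H=h_{c-1}$ in (\ref{eq:compare2}). The integrand $d_C(\psi_C-\psi_{c-1})/\mu$ is nonpositive. It is negative on $\{C=c,\ d_c(V)>0\}$, and this event has positive probability because $\E[d_c(V);C=c]=\E[V;C<c]>0$. Hence $\Theta(\mu')<\Theta(\mu)$. \qed

\end{document}
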